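# A Short Proof of the Haystack Dimension Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amin, Kearns and Syed showed that the haystack dimension $\mathrm{HD}(\mathcal F)$ of a finite function class determines, up to a factor $O(\log|\mathcal F|)$, how many queries are needed to maximize an unknown member of the class. The difficult half of their theorem is a lower bound of $\mathrm{HD}(\mathcal F)/6$ for randomized algorithms, obtained through four lemmas and a nonlinear recurrence. We prove it with a single union bound, by running the algorithm on one reference function chosen in advance. The argument gives the stronger bound $(\mathrm{HD}(\mathcal F)+1)/2$, which is attained at every integer value of the dimension. We also give short derivations of the accompanying regret bounds.

## 1 Introduction

In a multi-armed bandit (MAB) problem with very many actions, a learner cannot afford to try them all and must rely on structure in the payoffs. Amin, Kearns and Syed (2011), henceforth AKS, assume only that the mean payoff function belongs to a known finite class $\mathcal F$. They relate this problem to a noiseless one, in which the learner evaluates the unknown function at points of its choice until it hits a maximum.

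Their main result (AKS, Theorems 1 and 2) characterizes the cost of this search by the *haystack dimension*. A greedy algorithm needs at most $\mathrm{HD}(\mathcal F)\log|\mathcal F|$ queries, and every randomized algorithm needs at least $\mathrm{HD}(\mathcal F)/6$ in expectation.

The upper bound takes a few lines, and the work lies in the lower bound. AKS draw the target from a hardest subclass and follow the shrinking set of surviving candidates, recomputing the least helpful answer in every round. The conditional rate of progress $\delta_t$ can then grow with time. To control it, they identify the conditional law of the target, bound the success probability by $\sum_t\delta_t$, prove the recurrence $(1-\delta_t)\delta_{t+1}\le\delta_t$, solve it, and optimize a cutoff time.

None of these steps is needed. We choose all the answers once, with respect to the original subclass, and never condition on the history. Each query is then responsible for a fixed set of targets, which makes up at most a $1/\mathrm{HD}(\mathcal F)$ fraction of the subclass. Adding the sizes of these sets proves the theorem with the best possible constant.

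This proof is in Section 7 and uses only the definitions. Section 6 includes the greedy upper bound, so that both halves of the characterization are proved here. Sections 8 and 9 treat regret.

## 2 Related Work

The model, the haystack dimension, the greedy algorithm and the uniform prior on a hardest subclass all come from AKS. We know of no earlier proof of their general lower bound other than their own. Later work on arbitrary payoff classes includes Hanneke and Yang (2023), Hanneke and Wang (2025) and Brukhim et al. (2025).

Answering queries from a fixed function, possibly outside the class, is a classical device in exact learning, and we borrow it from there. It underlies the extended teaching dimension (Hegedüs, 1995). The closest precedents use the pointwise majority of a hard Boolean subclass. Servedio and Gortler (2001), building on Bshouty et al. (1996), prove randomized and quantum lower bounds in terms of the exact learning analogue of the haystack dimension, and they call this majority function the *typical concept*. Bshouty and Makhoul (2018, Lemma 5) use the same function against deterministic learners. These results do not imply the AKS theorem, since maximizing a function can be much easier than learning it. Our observation is that the device handles maximization too, once the targets maximized by a query are counted together with those that contradict the reference answer.

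For a single needle in a haystack, our argument becomes the familiar one of running the algorithm on all-zero answers, used for example by Hanneke and Wang (2025). Lattimore et al. (2020) record the value $(N+1)/2$ for that class of $N$ functions, in a closely related model.

## 3 The MAB and MAX Problems

Let $\mathcal F$ be a set of $N<\infty$ real-valued functions on an arbitrary set $\mathcal X$. Each $f\in\mathcal F$ is assumed to have a nonempty set $X^f$ of maximizers. The algorithm knows $\mathcal F$ but not the target $f^*\in\mathcal F$.

In the *MAX problem*, an algorithm $A$ chooses a query $x_t$ in each round $t=1,2,\dots$ and is told $f^*(x_t)$. Write $\tau(f^*)$ for the first round in which $x_t\in X^{f^*}$, or $\infty$ if there is none. The *query complexity* of $A$ is
$$Q_A=\max_{f\in\mathcal F}E[\tau(f)],$$
where the expectation is over the coins of $A$. Once its coins are fixed, $A$ is a map from histories to queries. If it is undefined on histories that no member of $\mathcal F$ produces, we extend it to them arbitrarily. This does not change $Q_A$.

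In the *MAB problem*, playing $x$ returns an independent sample from a distribution on $[-b,b]$ that depends on $x$ and has mean $f^*(x)$. The *regret* $R_A(T)$ is the supremum, over targets and payoff distributions, of
$$E\sum_{t=1}^T\bigl(\max f^*-f^*(x_t)\bigr).$$

## 4 The Haystack Dimension

A query $x$ with answer $y$ disposes of a candidate function either by maximizing it or by contradicting it. For nonempty $F\subseteq\mathcal F$, let
$$S_F(x,y)=\{f\in F:\ x\in X^f\ \text{ or }\ f(x)\ne y\},\qquad \rho(F)=\max_{x\in\mathcal X}\ \min_{y\in\mathbb R}\ \frac{|S_F(x,y)|}{|F|}.$$
The extrema are attained because the ratio takes finitely many values. Taking $x$ to be a maximizer of some member of $F$ shows that $\rho(F)\ge1/|F|$.

**Definition 1 (AKS).** *The haystack dimension of $\mathcal F$ is $\mathrm{HD}(\mathcal F)=\max_{\emptyset\ne F\subseteq\mathcal F}1/\rho(F)$.*

We write $d=\mathrm{HD}(\mathcal F)$ throughout. It is a rational number in $[1,N]$.

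## 5 An Example of the Haystack Dimension

The following classes will show that the lower bound is sharp. Given integers $1\le k\le N$, let $\mathcal X$ consist of the $k$-element subsets of $\{1,\dots,N\}$. Put $f_i(x)=1$ if $i\in x$ and $f_i(x)=0$ otherwise, and let $\mathcal H_{N,k}=\{f_1,\dots,f_N\}$. The case $k=1$ is the needle in a haystack.

**Example 1.** $\mathrm{HD}(\mathcal H_{N,k})=N/k$.

*Proof.* The set $S_F(x,y)$ contains $\{f_i\in F:i\in x\}$, with equality when $y=0$. Hence $\rho(F)=\min\{1,k/|F|\}$, which is smallest for the whole class. □

## 6 MAX Query Complexity Upper Bound

The greedy algorithm $G$ starts from $F_1=\mathcal F$. While $F_t$ is nonempty, it queries a point $x_t$ attaining the maximum in $\rho(F_t)$, with ties broken by a fixed rule. On receiving the answer $y_t$, it sets $F_{t+1}=F_t\setminus S_{F_t}(x_t,y_t)$. The analysis below is that of AKS, with the last round accounted for.

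**Theorem 1.** *On every target, $G$ stops after at most $B=1+(d-\frac12)\ln N$ queries, and one of them is a maximizer. In particular, $Q_G\le B$.*

*Proof.* Each round removes at least a $1/d$ fraction of $F_t$, so there is a last round $m$. The target is never contradicted, so it must have been removed by being maximized. If $d=1$ then $m=1$. Otherwise $1\le|F_m|\le(1-1/d)^{m-1}N$, and $m\le B$ follows because $-\ln(1-1/d)=\int_{d-1}^{d}\mathrm{d}s/s\ge1/(d-\frac12)$ by convexity. □

This recovers the form $Q_G\le d\log N$ stated by AKS. Indeed, $B\le d\ln N$ for $N\ge8$, and $B\le d\log_2N$ for $N\ge3$, since then $d\log_2N-(d-\frac12)\ln N\ge(\frac1{\ln2}-\frac12)\ln3>1$. For $N=2$ we have $d\in\{1,2\}$ and $Q_G\le d=d\log_2N$. For $N=1$ the additive $1$ is necessary.

## 7 MAX Query Complexity Lower Bound

**Theorem 2.** *Let $F\subseteq\mathcal F$ satisfy $\rho(F)=1/d$. Let $A$ be any randomized algorithm, and draw $f^*$ uniformly from $F$, independently of the coins of $A$. Then*
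$$\Pr[\tau(f^*)\le t]\le t/d\qquad\text{for all integers }t\ge0.\tag{1}$$
*Consequently, $Q_A\ge(d+1)/2$.*

*Proof.* Since $\rho(F)=1/d$, every query $x$ has an answer $h(x)$ for which the set
$$S(x)=\{f\in F:\ x\in X^f\ \text{ or }\ f(x)\ne h(x)\}$$
has at most $|F|/d$ elements. The function $h$ need not belong to $\mathcal F$.

Fix the coins of $A$, and let $z_1,\dots,z_t$ be its first $t$ queries when it is answered by $h$. Suppose $f\in F$ lies outside $S(z_1)\cup\dots\cup S(z_t)$. Then $f$ agrees with $h$ at every $z_i$, so, round by round, $A$ makes these same queries on target $f$. None of them maximizes $f$, so $\tau(f)>t$. Thus at most $t|F|/d$ members of $F$ have $\tau(f)\le t$. Averaging over the coins gives (1).

Summing the tail probabilities, with $m=\lceil d\rceil$, gives
$$Q_A\ \ge\ E[\tau(f^*)]\ \ge\ \sum_{t=0}^{m-1}\Bigl(1-\frac td\Bigr)\ =\ \frac{d+1}2+\frac{(m-d)(d+1-m)}{2d}\ \ge\ \frac{d+1}2.\tag{2}$$
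□

**Sharpness.** On $\mathcal H_{N,k}$, put the indices in uniformly random order and query consecutive blocks of $k$, padding the last block if necessary. Every target then has $\Pr[\tau\le t]=\min\{1,tk/N\}$. By Example 1, the sum in (2) is therefore attained at every possible value of $d$. When $d$ is an integer, this sum equals $(d+1)/2$.

**Infinite classes.** The proof uses only that $F$ is finite and $\rho(F)=1/d$. It does not use the meaning of the sets $X^f$. It therefore applies to any finite subclass of an infinite class, with $X^f$ the set of $\epsilon$-maximizers of $f$. Taking the hardest subclass of an $\epsilon$-cover gives the lower bound of AKS for approximate maximization (their Theorem 7), again with $1/2$ in place of $1/6$.

## 8 Functional MAB Regret Upper Bound

Suppose that $N\ge2$ and that, for some $\epsilon>0$, any two distinct values $f(x)$ and $f'(x)$ at a common point differ by at least $\epsilon$. Let $D\le2b$ bound $\max f-f(x)$ over all $f$ and $x$. AKS handle noise by restarting $G$ in phases of doubly exponential length. We obtain their regret rate with a variant that has no phases. It uses forced sampling, a standard bandit technique (see, for example, Combes et al., 2017).

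Put $L_t=\lceil 8b^2\epsilon^{-2}\ln(2Bt^2)\rceil$. In round $t$, the algorithm $G'$ simulates $G$ from the beginning and treats each simulated query $x$ as follows.

- If $x$ has been played fewer than $L_t$ times, $G'$ abandons the simulation and plays $x$.
- Otherwise, it answers with the element of $\{f(x):f\in\mathcal F\}$ nearest to the average of the first $L_t$ payoffs of $x$.

If the simulation finishes, $G'$ plays a query that received the largest answer.

**Theorem 3.** *For every $T\ge1$,*
$$R_{G'}(T)\le D\,(BL_T+2)=O\!\left(\frac{Db^2}{\epsilon^2}\,d\log N\,\log(2BT)\right).$$

*Proof.* Let $x_1,\dots,x_m$ be the queries of $G$ on $f^*$ without noise, so that $m\le B$. Draw the payoff sequences of these actions in advance. Call round $t$ *good* if, for every $j$, the first $L_t$ payoffs of $x_j$ have an average at distance less than $\epsilon/2$ from $f^*(x_j)$.

By Hoeffding's inequality (1963), an average of $L$ independent variables in $[-b,b]$ deviates from its mean by at least $u$ with probability at most $2e^{-Lu^2/(2b^2)}$. So round $t$ is bad with probability at most $1/t^2$, and the expected number of bad rounds is less than $2$.

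In a good round every simulated answer is exact. Hence $G'$ either plays a maximizer, by Theorem 1, or plays some $x_j$ that has been played fewer than $L_t\le L_T$ times. The latter happens at most $BL_T$ times in all, and each round costs at most $D$. □

AKS take the regret per round to be at most $1$. With that normalization, Theorem 3 implies the rate in their Theorem 3, whose factor $(\log d+\log\log N)\log T$ is replaced here by $\log d+\log\log N+\log T$.

## 9 Functional MAB Regret Lower Bound

Let $\Delta\ge0$ be such that $\max f-f(x)\ge\Delta$ whenever $f\in\mathcal F$ and $x\notin X^f$. The tail bound (1) gives an explicit form of Theorem 4 of AKS.

**Theorem 4.** *Every MAB algorithm $A$ satisfies $R_A(T)\ge\frac\Delta2\min\{T,d-1\}$.*

*Proof.* Take noiseless payoffs, so that $A$ is a MAX algorithm, and draw $f^*$ as in Theorem 2. Round $t$ costs at least $\Delta$ when $\tau(f^*)>t$, so (1) gives
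$$R_A(T)\ge\Delta\sum_{t=1}^T\max\{0,\,1-t/d\}.$$
If $T\le d-1$, the sum equals $T\bigl(1-\frac{T+1}{2d}\bigr)\ge T/2$. Otherwise $T\ge\lceil d\rceil-1$, and the sum is the one in (2) without its first term, so it is at least $(d-1)/2$. □

For $d\ge2$ the bound is at least $\frac\Delta4\min\{T,d\}$. It has to vanish at $d=1$, where all members of $\mathcal F$ share a maximizer.
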